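# Active Social Network De-anonymization When the Victim's Prior Depends on the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker identifies a website visitor by querying her group memberships and comparing the responses with a noisy scan of a random membership graph. Existing analyses draw the visitor independently of the graph and obtain about $H(J)/I(U;Y)$ queries. Here her distribution may be an arbitrary function of the scan, and the worst-case excess over this benchmark is determined for $m$ users, $n$ groups and any binary noise. Below an explicit threshold $n=\beta^*\ln m$, the excess is a power of $m$, whose exponent is found. Above it, the excess is given by a single-letter formula, up to a factor $1+o(1)$ and an additive $O(\ln\ln m)$. A posterior threshold strategy attains the formula for all priors simultaneously. The converse shows that a worst-case prior need only depend on how many groups each user has joined.

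## I. Introduction

Group memberships form a fingerprint that a malicious website can read, one group at a time, from a visitor's browser history [1]. Shirani, Garg and Erkip modeled this attack as a search over a random bipartite graph [2]. In [3] they allowed a non-uniform victim $J$, since users differ in their activity, and gave an information threshold strategy using about $H(J)/I(U;Y)$ queries. Here $U$ is a scanned membership and $Y$ is the corresponding response. Later work covers preferential attachment, block models and power-law graphs [4], [5].

In these analyses the law of $J$ is fixed separately from the graph. Yet activity and interests are what the graph records. Who visits a website may well depend on which groups they belong to. The fingerprints of the likely victims then no longer form a random codebook, and the random coding argument does not apply. This raises the question: *how far above $H(J)/I(U;Y)$ can a graph-dependent prior push the number of queries?*

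We answer it in three regimes.

- With fewer than $\beta^*\ln m$ groups, some prior forces polynomially many queries.
- With $\beta\ln m$ groups and $\beta>\beta^*$, the benchmark fails in the first order, by an amount that we determine.
- With more groups, the excess is of order $(\ln m)^{3/2}/\sqrt n$. If the edge probability achieves the capacity of the channel from $U$ to $Y$, the order drops to $(\ln m)^2/n$. We find both constants.

The closest work outside de-anonymization is that of Dagan, Filmus, Gabizon and Moran [6], who introduced the worst-case redundancy of a fixed set of questions; see also [7], [8]. That work concerns noiseless answers. Our strategy adapts their rule of testing the most likely candidate once its probability crosses a threshold, and otherwise chooses queries by information gain, as is usual in active learning [9]. Lemma 1 is an entropy form of the list-decodability of random codes [10]. We also borrow correlation rounding [11], stopped information densities [12], and the vector representation of a channel used in [13].

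Section II sets up the problem. Section III gives the strategy and its performance, Section IV gives the converse, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

Logarithms are natural and $L=\ln m$. We identify $q\in[0,1]$ with the Bernoulli law $q(1)=q$, $q(0)=1-q$.

**Definition 1.** The *scan* is an $m\times n$ matrix $G$ of independent Bernoulli($p$) entries, $0<p<1$. The victim $J$ is drawn from a prior $\pi$, which is known to the attacker and may depend on $G$. A *group membership* (GM) query of group $i$ returns a bit with law $W(\cdot|G_{Ji})$. Given $(G,J)$, the responses of different groups are independent. A *user identity* (UID) query of $j$ reveals whether $J=j$.

The channel $W=P_{Y|U}$ combines the scan noise and the response noise of [3]. The pair $(p,W)$ is fixed, and $W(\cdot|0)\ne W(\cdot|1)$.

**Definition 2.** An *attack* chooses queries adaptively, knowing $G$ and $\pi$, and queries each group at most once. It ends at the first positive UID response. The least expected number of queries, given $G$, is $\bar Q(G,\pi)$.

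**Remark 1.** The strategy of [3] never repeats a group. The restriction loses nothing if a repeated query returns the same response, for instance when all the noise is in the scan. Our upper bounds hold without it. Our lower bounds are not claimed for attacks that obtain independent responses by repetition.

Let $P_q=\sum_u q(u)W(\cdot|u)$. Let $f(q)$ be the mutual information across $W$ with input $q$, and put
$$I=f(p),\quad \Delta=f'(p),\quad d(q)=D(q\|p),\quad g(q)=D(P_q\|P_p)\le d(q).$$
Thus $\Delta=0$ exactly when $p$ achieves the capacity of $W$. Direct calculation gives
$$D(W(\cdot|u)\|P_q)=f(q)+f'(q)(u-q),\qquad f(q)=I+\Delta(q-p)-g(q). \tag{1}$$

**Definition 3.** The *redundancy* of the scan is
$$R(G)=\sup_\pi\Big[\bar Q(G,\pi)-\frac{H(\pi)}{I}\Big].$$

Two quantities govern $R(G)$. For the first, let $A(u,y)=\sqrt{p(u)W(y|u)}$ and $B=\sum_y\sqrt{W(y|0)W(y|1)}$. Define
$$\mu=\|A\|^2=\frac{1+\sqrt{1-4p(1-p)(1-B^2)}}{2},\qquad \beta^*=\frac1{\ln(1/\mu)} .$$
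Since $f(q)+d(q)$ is the divergence of $q(u)W(y|u)$ from $p(u)P_q(y)$, Jensen's inequality gives
$$f(q)+d(q)\ \ge\ -2\ln\sum_{u,y}\sqrt{q(u)}\,A(u,y)\sqrt{P_q(y)}\ \ge\ \frac1{\beta^*}. \tag{2}$$

The second quantity, defined for $n>\beta^*L$, is
$$\boxed{\ \Lambda=\max_{q:\ nd(q)\le L}\ \big(L-nd(q)\big)\Big(\frac1{f(q)}-\frac1I\Big).\ }$$
By (2), $f(q)\ge 1/\beta^*-L/n$ on this range. If $n/L\to\beta\in(\beta^*,\infty)$, then $\Lambda=\Theta(L)$, because $f$ is strictly concave.

Let $\rho$ be the correlation coefficient of $U\sim p$ and $Y$, and let $\sigma=|\Delta|\sqrt{p(1-p)}$. Near $p$ we have $d(q)\sim (q-p)^2/(2p(1-p))$ and $g(q)=\rho^2d(q)+O(|q-p|^3)$. Put $nd(q)=xL$ and use (1). When $n/L\to\infty$, this gives
$$\Lambda\sim\sqrt{\frac8{27}}\,\frac{\sigma L^{3/2}}{I^2\sqrt n}\quad(\Delta\neq0),\qquad\qquad \Lambda\sim\frac{\rho^2L^2}{4I^2n}\quad(\Delta=0), \tag{3}$$
with the maximum at $x\to1/3$ and $x\to1/2$, respectively.

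Throughout, $m\to\infty$ and $n/L\to\beta\in(0,\infty]$. "With high probability" refers to $G$. The positive constants $c,C$ may change from line to line. They may depend on $p,W,\beta$ and the accuracy parameter $\eta$, but never on $\pi$.

## III. The Posterior Threshold Strategy

For a distribution $w$ on the users, let $\bar w_i=\sum_jw(j)G_{ji}$ be the mass of group $i$. If $w$ is the current posterior, a query of group $i$ yields information $f(\bar w_i)$.

The *posterior threshold strategy* (PTS) has parameters $\theta,\epsilon,N$. While fewer than $N$ groups have been queried, it proceeds as follows.

1. If some user has posterior probability at least $\theta$, it sends the UID query of the most likely user.
2. Otherwise it queries a new group. With probability $\epsilon$ it *explores*, choosing the group uniformly. With probability $1-\epsilon$ it chooses the group maximizing $f(\bar w_i)$.

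After $N$ GM queries, it tests the remaining users in order of decreasing posterior probability.

**Theorem 1.** Fix $\eta>0$. For suitable parameters, with high probability the PTS satisfies the following for all priors $\pi$ simultaneously.

(i) If $\beta\le\beta^*$, then $\mathbb E(Q_{PTS})\le m^{1-\beta/\beta^*+o(1)}$.

(ii) If $\beta^*<\beta\le\infty$, then
$$\mathbb E(Q_{PTS})\le \frac{H(\pi)}I+(1+\eta)\Lambda+C.$$

*Proof.* See Appendix A.

**Remark 2.** By (3), a single random scan serves every prior with $H(\pi)/I+O(1)$ queries once $n\ge L^3$. If $\Delta=0$, then $n\ge L^2$ suffices.

## IV. Converse Theorems for Graph-Dependent Priors

About $e^{L-nd(q)}$ users belong to exactly $qn$ groups. If the victim is one of them, a typical query yields $f(q)$ instead of $I$. The next theorem shows that the attacker cannot recover this loss by inspecting the scan and choosing groups adaptively.

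**Theorem 2.** With high probability the following hold.

(i) If $\beta<\beta^*$, then $R(G)\ge m^{1-\beta/\beta^*-o(1)}$.

(ii) If $\beta^*<\beta\le\infty$, then $R(G)\ge(1-o(1))\Lambda-C\ln L$. This bound is attained by the uniform prior on the users with a given number of scanned memberships.

*Proof.* See Appendix B.

**Corollary 1.** If $\beta<\beta^*$, then $\ln R(G)/L\to1-\beta/\beta^*$ in probability. If $\beta>\beta^*$ and $\Lambda/\ln L\to\infty$, then $R(G)/\Lambda\to1$ in probability.

In particular, for $\beta>\beta^*$, the benchmark $H(\pi)/I$ is achievable for all priors up to $o(L)$ if and only if $n/L\to\infty$. The exponents $3$ and $2$ in Remark 2 cannot be lowered.

**Remark 3.** Without noise and with $p=1/2$, the threshold is $n=\log_2m$, and the maximization can be done explicitly:
$$\Lambda=\Big(\sqrt n-\sqrt{n-\log_2m}\,\Big)^2 .$$

## V. Conclusion

Dependence between the victim's prior and the scan has a single-letter price. Above the threshold $\beta^*$, no form of dependence is asymptotically worse than dependence on the number of memberships. Three matters remain open: the behavior at $\beta=\beta^*$, the additive $O(\ln\ln m)$ gap between the bounds, and the converse for repeated queries with independent noise.

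## Appendix

### A. Proof of Theorem 1

#### 1) Properties of the scan

Let $\Phi(w)=\sum_jw(j)^{3/2}$ and $e_j=\frac1n\sum_iG_{ji}$.

**Lemma 1.** Fix $\eta\in(0,1]$. With high probability:

(a) every distribution $w$ on the users satisfies
$$\sum_{i=1}^n d(\bar w_i)\le L-H(w)+\eta L+Cn\Phi(w);$$

(b) $\frac1m\sum_j\exp\big(nd(e_j)/(1+\eta)\big)\le CL$.

*Proof.* If $kX$ is Binomial$(k,p)$, then $\mathbb P(kd(X)\ge x)\le2e^{-x}$. Hence $\mathbb E\exp(kd(X)/(1+\zeta))\le3/\zeta$ for $\zeta\in(0,1]$. Markov's inequality gives (b).

For (a), take $\zeta=\eta/9$. There are at most $(em/k)^k$ sets of $k$ users. Apply Markov's inequality to each, with failure probability $(emL/k)^{-k}$. With probability $1-O(1/L)$, for every $k$ and every set of $k$ users, the fractions $a_i$ of the set lying in group $i$ satisfy
$$\sum_id(a_i)\le L-\ln k+2\zeta L+C_0n/k, \tag{4}$$
where $C_0$ depends only on $\zeta$.

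Sort $w$ as $w_{(1)}\ge w_{(2)}\ge\cdots$. Then $w$ is the mixture of the uniform laws on its $k$ heaviest users, with weights $\alpha_k=k(w_{(k)}-w_{(k+1)})$. Let $a_{ki}$ be the corresponding fractions and $K=C_0n/(\zeta L)$. Write $\bar w_i=u_i+v_i$, where
$$u_i=p+\sum_{k\ge K}\alpha_k(a_{ki}-p),\qquad v_i=\sum_{k<K}\alpha_k(a_{ki}-p).$$

Summation by parts and Gibbs' inequality give
$$\sum_k\alpha_k\ln k\ge\sum_kw_{(k)}\ln k\ge H(w)-\ln(1+L).$$
So convexity of $d$ and (4) yield $\sum_id(u_i)\le L-H(w)+4\zeta L$.

For $k<K$, (4) and Pinsker's inequality give $\sum_i(a_{ki}-p)^2\le Cn/k$. Using the triangle inequality, summation by parts, Cauchy–Schwarz and $w_{(k)}\le1/k$,
$$\|v\|_2^2\le Cn\Big(\sum_k\frac{w_{(k)}}{\sqrt k}\Big)^2\le Cn\,\Phi(w)\sum_k\frac{\sqrt{w_{(k)}}}{k}\le Cn\Phi(w).$$

Finally, $d(u+v)\le(1+\zeta)d(u)+Cv^2$ whenever $u,u+v\in[0,1]$. If both points are near $p$, this holds because $\sqrt d$ is Lipschitz there. Otherwise it follows from uniform continuity for small $|v|$, and from boundedness of $d$ for other $v$. Summing over $i$ proves (a). ∎

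We may generate the responses of all $n$ groups in advance. Let $\mathrm{rk}(J)$ be the position of $J$ when the users are sorted by their posterior given all these responses. Define unit vectors $\psi_j(y^n)=\prod_i\sqrt{W(y_i|G_{ji})}$, and let
$$\Gamma=\Big\|\sum_j\psi_j\psi_j^{\mathsf T}\Big\|,\qquad \nu=m\mu^n .$$

**Lemma 2.** We have $\Gamma/(1+L)\le\max_\pi\mathbb E\,\mathrm{rk}(J)\le\Gamma$. With high probability, $\Gamma=m^{1-\beta/\beta^*+o(1)}$ if $\beta\le\beta^*$, and $\Gamma\le C$ if $\beta^*<\beta<\infty$.

*Proof.* Arikan [14] shows that the posterior order minimizes the expected number of guesses, and that this number lies between $\Sigma/(1+\ln m)$ and $\Sigma$, where $\Sigma=\sum_y\big(\sum_j\sqrt{\mathbb P(j,y)}\big)^2$. Here $\Sigma=\|\sum_j\sqrt{\pi(j)}\psi_j\|^2$. The Gram matrix of the $\psi_j$ has nonnegative entries, so the maximum over $\pi$ is $\Gamma$.

Next, $\mathbb E\,\psi_j\psi_j^{\mathsf T}=(A^{\mathsf T}A)^{\otimes n}$ has norm $\mu^n$. Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most one, whose mean has norm $\nu$. The matrix Chernoff bound [15] states that its norm exceeds $t\ge\nu$ with probability at most $D(e\nu/t)^t$. Here $D=2^n$. Take $t=\max(e^2\nu,n+L)$ if $\beta\le\beta^*$. If $\beta>\beta^*$, then $\nu\le m^{-c}$ and a large constant $t$ suffices.

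For the lower bound, $\Gamma\ge1$ always. Also $\Gamma\ge\sum_j\langle\psi_j,\psi\rangle^2$, where $\psi$ is a top unit eigenvector of the mean. These terms are independent, lie in $[0,1]$ and have total mean $\nu$. By Chebyshev's inequality, $\Gamma\ge\nu/2$ with high probability when $\nu\to\infty$. ∎

Part (i) of Theorem 1 follows by taking $N=n$ and $\theta>1$, which costs at most $n+\Gamma$.

#### 2) Estimates along the attack

From now on, fix a scan satisfying the lemmas and any prior $\pi$. Let $I_0(j)=\ln(1/\pi(j))$, so that $\mathbb E I_0(J)=H(\pi)$. In both cases below, $N=O(L)$.

Let $T\le N$ be the number of GM queries, indexed by $s=0,\dots,T-1$. Let $\mathcal F_s$ and $w_s$ be the history and the posterior just before the group $i_s$ is chosen. Write $q_s=\bar w_{s,i_s}$ and $U_s=G_{Ji_s}$, and let $Y_s$ be the response.

Each UID query of step 1 succeeds with conditional probability at least $\theta$. These queries therefore cost at most $1/\theta$ in expectation.

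**Lemma 3.**

(a) If $a_s$ is bounded and determined by $(\mathcal F_s,i_s)$, then
$$\mathbb E\max_{t\le T}\Big|\sum_{s<t}a_s(U_s-q_s)\Big|=O(\sqrt L).$$

(b) Let $P'_r$ be positive laws on $\{0,1\}$ determined by $(\mathcal F_r,i_r)$. For users not yet eliminated, write
$$w_s(j)=\frac{\pi(j)}{Z_s}\prod_{r<s}\frac{W(Y_r|G_{ji_r})}{P'_r(Y_r)},$$
where $Z_s$ normalizes. Then $\mathbb E\big[(-\ln Z_s)^+\mathbb 1\{T>s\}\big]\le1$.

(c) We have $\mathbb E\sum_{s<T}f(q_s)\le H(\pi)$ and $\mathbb E\big(\sum_{s<T}f(q_s)-I_0(J)\big)^+=O(\sqrt L)$.

*Proof.* (a) Observe that
$$\big(W(1|1)-W(1|0)\big)(U_s-q_s)=\big(Y_s-P_{q_s}(1)\big)-\big(Y_s-W(1|U_s)\big).$$
The first term on the right is a martingale difference for the attacker's filtration. The second is one for the filtration that also contains $J$. Apply Doob's inequality to each.

(b) Condition on the attacker's random choices. The history is then a function of the GM responses, and the probability of $\{T>s\}$ together with responses $y^s$ is $Z_s\prod_{r<s}P'_r(y_r)$. Sum over $y^s$ and use $z\ln(1/z)\le1$.

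(c) A GM query multiplies $w(J)$ by $e^{\gamma_s}$, where $\gamma_s=\ln[W(Y_s|U_s)/P_{q_s}(Y_s)]$. A failed UID query increases $w(J)$. Hence $\sum_{s<T}\gamma_s\le I_0(J)$. Since $\mathbb E[\gamma_s|\mathcal F_s,i_s]=f(q_s)$, the first claim follows. By (1),
$$\gamma_s-f(q_s)=\Big[\ln\frac{W(Y_s|U_s)}{P_p(Y_s)}-I-\Delta(U_s-p)\Big]-\Big[\ln\frac{P_{q_s}(Y_s)}{P_p(Y_s)}-g(q_s)\Big]+\Delta(U_s-q_s).$$
The two brackets are martingale differences with bounded variance, for the filtrations with and without $J$ respectively. Part (a) handles the last term. ∎

We also use the following form of Gibbs' inequality:
$$\sum_up(u)e^{\varphi(u)}=1\quad\Longrightarrow\quad d(q)\ge\sum_uq(u)\varphi(u)\ \text{ for all }q. \tag{5}$$

#### 3) The case $\beta^*<\beta<\infty$

Take $N=n$ and $\theta=\epsilon=L^{-1/4}$. By Lemma 2, the final sweep costs $O(1)$ in expectation. Since $\Lambda=\Theta(L)$, it suffices to prove, for all small $\eta$, that
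$$\mathbb ET\le H(\pi)/I+\Lambda+C_1\eta L+o(L), \tag{6}$$
with $C_1$ independent of $\eta$.

At step $s$, put $x_i=q_r$ if $i=i_r$ for some $r<s$, and $x_i=\bar w_{s,i}$ if $i$ has not been queried. Call the step *good* if it does not explore and
$$\sum_{i=1}^nd(x_i)\le L-I_0(J)+6\eta L. \tag{7}$$
Let $T_b$ be the number of steps that are not good.

**Proposition 1.** $\mathbb ET_b=o(L)$.

*Proof.* Exploration accounts for at most $\epsilon n=o(L)$ steps in expectation. Let $\tilde x_i=(1-b)x_i+bp$, where the constant $b>0$ satisfies $-n\ln(1-b)\le\eta L$. Define
$$\varphi_i(u)=\ln\frac{\tilde x_i(u)}{p(u)}+\begin{cases}\ln\big[W(Y_r|u)/P_{\tilde x_i}(Y_r)\big],& i=i_r,\ r<s,\\ 0,&\text{otherwise,}\end{cases}$$
and $\varphi(j)=\sum_i\varphi_i(G_{ji})\le CL$. Each $\varphi_i$ satisfies the hypothesis of (5).

For an integer $a$, apply (5) and Lemma 1(a) to the uniform law on $\mathcal A_a=\{j:\varphi(j)\ge a\}$. This shows that either $|\mathcal A_a|\le C$ or $|\mathcal A_a|\le e^{L-a+2\eta L}$.

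Now consider the users with $\varphi(j)-\ln w_s(j)>L+3\eta L$. The sets $\mathcal A_a$ are nested, so those of size at most $C$ have total mass at most $C\theta$. For any other $a$, the users under consideration with $\varphi(j)\in[a,a+1)$ have mass at most $e^{1-\eta L}\min(1,e^a)$. Summing over $a$, their total $w_s$-mass is $o(1)$.

Given $\mathcal F_s$, the victim has law $w_s$. Apply Lemma 3(b) with $P'_r=P_{\tilde x_{i_r}}$. On $\{T>s\}$, outside an event of probability $o(1)$ uniformly in $s$, we get
$$\sum_i\ln\frac{\tilde x_i(G_{Ji})}{p(G_{Ji})}=\varphi(J)-\ln w_s(J)-I_0(J)-\ln Z_s\le L-I_0(J)+4\eta L .$$

The $i$th summand is an affine function of $G_{Ji}$. It is at least $d(x_i)+\ln(1-b)+a_i(G_{Ji}-x_i)$, where $a_i$ is a bounded function of $x_i$. So (7) holds provided that $|\sum_ia_i(G_{Ji}-x_i)|\le\eta L$. By Lemma 3(a), the queried groups contribute at most $\eta L/2$ to this sum, except with probability $o(1)$.

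The contribution of the unqueried groups has conditional mean zero. Its conditional variance is at most $Cn\sqrt{V_s}$, where
$$V_s=\sum_{i,i'\text{ unqueried}}\mathrm{Cov}(G_{Ji},G_{Ji'}\mid\mathcal F_s)^2 .$$
The process $\sum_i\bar w_i^2$ is a submartingale bounded by $n$. A query of $i'$ with response $Y$ raises it, in conditional expectation, by
$$\sum_i\frac{\mathrm{Cov}(G_{Ji},Y)^2}{\mathrm{Var}(Y)}\ \ge\ c\sum_i\mathrm{Cov}(G_{Ji},G_{Ji'})^2.$$
Each unqueried $i'$ is chosen with probability at least $\epsilon/n$. Therefore $\mathbb E\sum_{s<T}V_s\le Cn^2/\epsilon$, and Cauchy–Schwarz gives $\mathbb E\sum_{s<T}\sqrt{V_s}=O(L^{13/8})$. By Chebyshev's inequality, the unqueried contribution exceeds $\eta L/2$ at $O(L^{5/8})$ steps in expectation. ∎

We next show that, for all $q\in[0,1]$ and $0<\lambda\le I$,
$$\Big(\frac1\lambda-\frac1I\Big)\big(L-nd(q)\big)-\frac n\lambda\big(f(q)-\lambda\big)^+\le\Lambda. \tag{8}$$
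Let $h=L-nd(q)$. The inequality is immediate if $h\le0$ or $f(q)\le\lambda$. Otherwise (2) gives $n\ge h/f(q)$. The subtracted term is then at least $h(1/\lambda-1/f(q))$, which proves (8).

By Lemma 3(c), with probability $1-o(1)$,
$$\sum_{s<T}f(q_s)\le I_0(J)+\eta L. \tag{9}$$
The complementary event contributes $o(L)$ to $\mathbb ET$, so assume (9). If every good step has $f(q_s)\ge I$, then $T\le T_b+(I_0(J)+\eta L)/I$.

Otherwise, let $t$ be a good step minimizing $f(q_t)$, and set $\lambda=f(q_t)<I$. At step $t$ every unqueried group has $f(x_i)\le\lambda$. By (2), (7) and (9),
$$n/\beta^*\le\sum_i\big(d(x_i)+f(x_i)\big)\le L+7\eta L+n\lambda .$$
Hence $\lambda\ge\frac12(1/\beta^*-1/\beta)$ for small $\eta$ and large $m$.

Let $E=\sum_{r<t}(f(q_r)-\lambda)^+$. Averaging (8) over $q=x_1,\dots,x_n$ and using (7) gives
$$\Big(\frac1\lambda-\frac1I\Big)\big(I_0(J)-6\eta L\big)-\frac E\lambda\le\Lambda .$$
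Every good step has $f(q_s)\ge\lambda$, so (9) gives $\lambda(T-T_b)+E\le I_0(J)+\eta L$. Combining the two inequalities,
$$T\le T_b+I_0(J)/I+\Lambda+7\eta L/\lambda .$$
Taking expectations proves (6).

#### 4) The case $\beta=\infty$

Take $\epsilon=0$, a small constant $\theta$, and $N=\lceil\kappa L\rceil$. The constants $\theta$ and $\kappa$ will depend only on $(p,W)$. Write $\Phi_s=\Phi(w_s)\le\sqrt\theta$ and $\ell_s=(I-f(q_s))^+$. Let $\delta_s$ be the least value of $d(\bar w_{s,i})$ over unqueried $i$.

By Lemma 1(a) with $\eta=1$, the average of $d(\bar w_{s,i})$ over unqueried $i$, and hence $\delta_s$, is at most $C(L/n+\Phi_s)$. By (1) and Pinsker's inequality, $\ell_s\le C\sqrt{\delta_s}$. Choose $\theta$ so small that $\ell_s\le I/2$ for large $m$. Then $q_s$ stays bounded away from $0$ and $1$.

Let $\Psi(w)=\sum_j\sqrt{w(j)}$. For $z\in\{1/2,3/2\}$, a GM query multiplies $w(j)^z$, in conditional expectation, by
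$$\sum_yP_{q_s}(y)\big[W(y|G_{ji_s})/P_{q_s}(y)\big]^z.$$
By strict Jensen and compactness, this factor is at most $1-c$ for $z=1/2$ and at least $1+c$ for $z=3/2$.

A UID query does not increase the mean of $\Psi\cdot\mathbb 1\{\text{attack unfinished}\}$. It does not decrease the mean of the convex function $\Phi$, where the posterior after success is a point mass. Since $1\le\Psi\le\sqrt m$ and $\Phi\le1$,
$$\mathbb P(T>s)\le\sqrt m\,(1-c)^s,\qquad \mathbb E\sum_{s<T}\Phi_s\le C. \tag{10}$$
Choose $\kappa$ so that $\mathbb P(T=N)\le1/m$. The final sweep then costs at most $1$ in expectation, and Lemma 3(c) gives
$$\mathbb E(Q_{PTS})\le\frac{H(\pi)}I+\frac1I\,\mathbb E\sum_{s<T}\ell_s+C. \tag{11}$$

By (10) and Cauchy–Schwarz, $\mathbb E\sum_{s<T}\ell_s\le CN\sqrt{L/n}+C\sqrt N=o(L)$. With Lemma 3(c), this implies
$$\mathbb E\big(IT-I_0(J)\big)^+=o(L). \tag{12}$$
It remains to bound the sum in (11) sharply.

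*Suppose $\Delta=0$.* By (1), $\ell_s\le\rho^2\delta_s+C\delta_s^{3/2}$. By (10), the second term contributes $o(L^2/n)+O(1)$ in total.

Apply (5) to each queried group $i_r$ with $\varphi(u)=\ln[W(Y_r|u)/P_p(Y_r)]$. Together with Lemma 3(b) for $P'_r=P_p$, this gives
$$H(w_s)+\sum_{r<s}d(\bar w_{s,i_r})\ge\mathbb E[I_0(J)|\mathcal F_s]+\ln Z_s .$$
Lemma 1(a) now yields
$$(n-N)\delta_s\le\mathbb E[L-I_0(J)|\mathcal F_s]-\ln Z_s+\eta L+Cn\Phi_s .$$
Sum over $s<T$ and take expectations. By (12),
$$\mathbb E[T(L-I_0(J))]\le\mathbb E[T(L-IT)]+o(L^2)\le\frac{L^2}{4I}+o(L^2).$$
Using Lemma 3(b) and (10) for the other terms,
$$\mathbb E\sum_{s<T}\ell_s\le\rho^2\Big(\frac1{4I}+\kappa\eta+o(1)\Big)\frac{L^2}n+C .$$

*Suppose $\Delta\ne0$.* The chosen group is at least as informative as the average unqueried group. The average of $\bar w_{s,i}$ over unqueried groups is within $N/n$ of $\mathbb E[e_J|\mathcal F_s]$. So (1) and (10) give
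$$\mathbb E\sum_{s<T}\ell_s\le|\Delta|\,\mathbb E\big[T|e_J-p|\big]+C(L^2/n+1).$$

By Lemma 1(b), $\max_jd(e_j)\to0$. Hence $|\Delta||e_J-p|\le(1+o(1))\sigma\sqrt{2d(e_J)}$. Lemma 1(b) also gives
$$\mathbb E\exp\Big(\frac{nd(e_J)}{1+\eta}+I_0(J)-L\Big)\le CL .$$
Combining this with (12), we have $nd(e_J)/(1+\eta)\le(L-IT)^++\xi$, where $\xi\ge0$ and $\mathbb E\xi=o(L)$.

The maximum of $t\sqrt{(L-It)^+}$ is $\sqrt{4/27}\,L^{3/2}/I$. Also $N\,\mathbb E\sqrt\xi=o(L^{3/2})$ and $L^2/n=o(L^{3/2}/\sqrt n)$. Therefore
$$\mathbb E\sum_{s<T}\ell_s\le(1+\eta)\sqrt{\frac8{27}}\,\frac{\sigma L^{3/2}}{I\sqrt n}+C .$$

In both cases, (3) and (11) give the theorem after rescaling $\eta$. ∎

### B. Proof of Theorem 2

It suffices to consider deterministic attacks.

For (i), reveal all $n$ responses to the attacker at no cost. Its UID queries then form a guessing order based on these responses. By Lemma 2, some prior has $\bar Q\ge\Gamma/(1+L)=m^{1-\beta/\beta^*+o(1)}$. Since $H(\pi)/I\le L/I$, the claim follows.

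For (ii), we may assume $n\le L^3$. Otherwise $\Lambda=O(1)$, and a point mass gives $R(G)\ge1$.

#### 1) The prior

Round the maximizer in $\Lambda$ to $q=k/n$ with $k$ an integer, and let $h=L-nd(q)$. By the discussion of $\Lambda$ in Section II, $f(q)\ge c$ and $h\ge cL$. In particular, $q$ is bounded away from $0$ and $1$. Rounding changes the objective by $O(1)$.

Let $\mathcal D$ be the set of users with exactly $k$ scanned memberships, and let $\pi$ be uniform on $\mathcal D$. A user lies in $\mathcal D$ with probability between $e^{-nd(q)}/(n+1)$ and $e^{-nd(q)}$. So with high probability,
$$H:=\ln|\mathcal D|=h+O(\ln L).$$

By (2), $h/f(q)\le(1-c)n$. We can therefore choose an integer $N=\Theta(L)$ with
$$Nf(q)\ge H+cL,\qquad N\le(1-c)n .$$
Put $H'=H-12\ln L$.

#### 2) A bound for all query sequences

Fix $s<N$, distinct groups $i_0,\dots,i_s$, and bits $y_0,\dots,y_{s-1}$. For $j\in\mathcal D$, define
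$$S_s(j)=\sum_{r<s}\ln\frac{W(y_r|G_{ji_r})}{P_q(y_r)},\qquad X_s(j)=\sum_{r<s}(G_{ji_r}-q).$$
Let $a_j=e^{S_s(j)}/|\mathcal D|$ if $S_r(j)<H'$ for all $r\le s$, and $a_j=0$ otherwise. Thus $a_j\le L^{-12}$.

Given $\mathcal D$, its rows are independent and uniform among vectors of weight $k$. Given also the columns $i_0,\dots,i_{s-1}$, the entries $G_{ji_s}$ are independent with means $q-X_s(j)/(n-s)$. Take either $b_j=1$ for all $j$, or $b_j=X_s(j)/N$ for all $j$. Hoeffding's inequality shows that, except with probability $2e^{-2L^2}$,
$$\Big|\sum_ja_jb_j\Big(G_{ji_s}-q+\frac{X_s(j)}{n-s}\Big)\Big|\le L\Big(\sum_ja_j^2\Big)^{1/2}\le L^{-5}\Big(\sum_ja_j\Big)^{1/2}. \tag{13}$$
There are only $e^{O(L\ln L)}$ choices of $s$, groups and bits. So with high probability, (13) holds for all of them. Fix such a scan.

#### 3) The time needed to reach the threshold

Take any attack. It continues only while its UID responses are negative, so each group it queries is a function of the earlier GM responses. Extend this rule arbitrarily to $N$ distinct groups along every branch, and let the responses continue after the attack ends.

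Write $S_s=S_s(J)$, $X_s=X_s(J)$ and $U_s=G_{Ji_s}$. Let $\tau$ be the first $s$ with $S_s\ge H'$, or $N$ if that is smaller. For $s<N$,
$$\mathbb P(J=j,\ Y^s=y^s,\ \tau>s)=a_j\prod_{r<s}P_q(y_r). \tag{14}$$
Multiply (13) by $\prod_{r<s}P_q(y_r)$, sum over $y^s$, and apply Jensen's inequality. This gives
$$\Big|\mathbb E\Big[b_J\Big(U_s-q+\frac{X_s}{n-s}\Big)\mathbb 1\{\tau>s\}\Big]\Big|\le L^{-5}.$$

With $b_J=X_s/N$, we obtain $\mathbb E[X_s(U_s-q)\mathbb 1\{\tau>s\}]\le NL^{-5}$. Expanding the square step by step, $\mathbb EX_{t\wedge\tau}^2\le2N$ for all $t\le N$. With $b_J=1$, we then obtain
$$|\mathbb EX_\tau|\le \frac{N\sqrt{2N}}{n-N}+NL^{-5}=O(L^{3/2}/n+1).$$

By (1),
$$S_\tau=\tau f(q)+f'(q)X_\tau+M_\tau,$$
where $M$ is a martingale with bounded increments for the filtration containing $J$. Thus $\mathbb EM_\tau=0$ and $\mathbb EM_\tau^2=O(L)$.

If $S_\tau<H'$, then $\tau=N$, and so $\tau f(q)\ge H'+cL$. Hence
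$$(H'-S_\tau)^+\le\frac{(f'(q)X_\tau+M_\tau)^2}{cL},$$
and the right side has mean $O(1)$. Therefore $\mathbb ES_\tau\ge H'-O(1)$, which gives
$$f(q)\,\mathbb E\tau\ge H'-O(L^{3/2}/n+1).$$

#### 4) Success before the threshold

Let $Q$ be the total number of queries made by the attack. If $Q<\tau$, the attack succeeds after some $s<\tau$ GM queries, with one of its first $N$ UID queries. For each $s$ and $y^s$, at most $N$ users can be found in this way. By (14), $\mathbb P(Q<\tau)\le N^2L^{-12}$, so $\mathbb EQ\ge\mathbb E\tau-o(1)$. It follows that
$$\bar Q(G,\pi)-\frac HI\ \ge\ H\Big(\frac1{f(q)}-\frac1I\Big)-O\Big(\ln L+\frac{L^{3/2}}n\Big)\ \ge\ \Lambda-O\Big(\ln L+\frac{L^{3/2}}n\Big).$$
In every case $\Lambda\ge cL^2/n$, so $L^{3/2}/n=o(\Lambda)$. This proves the theorem. ∎

## References

[1] G. Wondracek, T. Holz, E. Kirda and C. Kruegel, "A practical attack to de-anonymize social network users," IEEE Symposium on Security and Privacy, 2010.

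[2] F. Shirani, S. Garg and E. Erkip, "An information theoretic framework for active de-anonymization in social networks based on group memberships," arXiv:1710.04163.

[3] F. Shirani, S. Garg and E. Erkip, "Optimal active social network de-anonymization using information thresholds," arXiv:1801.06498.

[4] M. Shariatnasab, F. Shirani and E. Erkip, "Fundamental privacy limits in bipartite networks under active attacks," arXiv:2106.04766.

[5] M. Shariatnasab, F. Shirani and Z. Anwar, "Privacy limits in power-law bipartite networks under active fingerprinting attacks," arXiv:2202.05895.

[6] Y. Dagan, Y. Filmus, A. Gabizon and S. Moran, "Twenty (simple) questions," STOC, 2017.

[7] Y. Filmus and I. Mehalel, "Optimal sets of questions for Twenty Questions," *SIAM J. Discrete Math.*, 2024.

[8] "When membership queries match the cost of coding," arXiv:2612.49698.

[9] M. Naghshvar, T. Javidi and K. Chaudhuri, "Noisy Bayesian active learning," arXiv:1312.2315.

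[10] P. Elias, "Error-correcting codes for list decoding," *IEEE Trans. Inf. Theory*, 1991.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008; P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA, 2012.

[12] Y. Polyanskiy, H. V. Poor and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, 2011.

[13] M. Dalai, "Lower bounds on the probability of error for classical and classical-quantum channels," *IEEE Trans. Inf. Theory*, 2013.

[14] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, 1996.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
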